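\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cN}{\mathcal N}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\step}[2]{\medskip\noindent{\bf Step #1.} \emph{#2}\ }

\begin{document}

\title{\bf Sharp Exponents in the Number of Cholesky Bands for Precision Matrices Under Coordinatewise Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quotation}
This paper concerns a $p\times p$ precision matrix, with eigenvalues bounded away from zero and infinity, whose modified Cholesky factor has $k$ non-zero off-diagonal bands in arbitrary positions. For $n$ observations with Weibull-type tails and independent innovations, Lam (2008) stated the error bounds $k^{3/2}(\log p/n)^{1/2}$ entrywise and $k^{5/2}(\log p/n)^{1/2}$ in operator norm. We find the best exponents of $k$ when the tail bound on each coordinate is the only distributional assumption, so that the innovations are merely uncorrelated. They are $3/4$ and $1$. Up to powers of $\log k$, polynomial-time estimators attain them without knowing the positions of the bands, for $n\gtrsim k^{5/2}\log p$ and $n\gtrsim k^2\log p$ respectively. For tail index at most $2$, large enough class constants and $p\ge k^4$, no estimator has a smaller exponent, even if it is told the positions. The gaps between the bands are responsible, since exponent $1/2$ is attainable in both norms when the non-zero bands are the first $k$. We also show that the oracle estimator, least squares on the true bands, has entrywise exponent at least $1$ in this class. It is therefore beaten by a power of $k$ by an estimator that does not know the bands.
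\end{quotation}

{\em Short Title}: Sharp Exponents for Cholesky Bands.

\section{Introduction}

Forecasting, discriminant analysis and portfolio choice all require an estimate of the precision matrix $\Omega=\Sigma^{-1}$, often from a sample whose size $n$ is smaller than the dimension $p$. When the variables are ordered, structure can be imposed through the modified Cholesky decomposition of Pourahmadi (1999). For a centered vector $y=(y_1,\dots,y_p)^\top$, write
\begin{equation}\label{mcd}
y_r=\sum_{j<r}\phi_{rj}y_j+\epsilon_r,\qquad \Omega=T^\top D^{-1}T.
\end{equation}
The sum is the linear projection of $y_r$ on its predecessors, $T$ is unit lower triangular with entries $-\phi_{rj}$, and $D$ is diagonal with entries $\sigma_r^2=\var(\epsilon_r)$. The innovations $\epsilon_r$ are always uncorrelated. The entries $T_{r,r-j}$ form the band of lag $j$.

Bickel and Levina (2008) kept the first few bands of $T$. Lam (2008) allowed $k$ non-zero bands at arbitrary lags, and selected them by penalizing the $L_2$-norm of each band. His Theorem 3 states the rates
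\begin{equation}\label{lam}
\|\hat\Omega-\Omega\|_\infty=O_P\big(k^{3/2}(\log p/n)^{1/2}\big),\qquad
\|\hat\Omega-\Omega\|=O_P\big(k^{5/2}(\log p/n)^{1/2}\big)
\end{equation}
for $k\ge1$, where $\|\cdot\|_\infty$ is the largest absolute entry and $\|\cdot\|$ is the operator norm. Normality is not required. The distributional hypothesis named in his abstract is a tail bound of Weibull type, with index $d>0$, on each coordinate of $y$. His formal conditions add that the innovations are independent with similar tails, and that the non-zero coefficients are not too small.

We ask how far the powers of $k$ in (\ref{lam}) can be lowered under the coordinatewise tail bound alone. The table gives the factor that multiplies $(\log p/n)^{1/2}$, up to powers of $\log k$ and in the ranges specified in Theorems \ref{upper}--\ref{oracle}.
\begin{center}
\begin{tabular}{lcc}
\hline
 & Entrywise & Operator norm\\
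\hline
Upper bound stated by Lam (2008) & $k^{3/2}$ & $k^{5/2}$\\
Upper bound, positions unknown & $k^{3/4}$ & $k$\\
Lower bound for all estimators, positions known & $k^{3/4}$ & $k$\\
Lower bound for least squares on the true bands & $k$ & $k$\\
Upper bound when the bands are the first $k$ & $k^{1/2}$ & $k^{1/2}$\\
\hline
\end{tabular}
\end{center}
The third line is the main result. It is not a cost of model selection, since the bands are known. Nor does it come from heavy marginal tails, since all coordinates in our examples are sub-Gaussian. The upper bounds hold in particular under Lam's conditions. The lower bounds use dependent innovations, and we do not claim them for the subclass with independent innovations.

Minimax theory for Cholesky factors has so far dealt, to our knowledge, with normal or jointly sub-Gaussian vectors. The closest work is that of Liu and Ren (2020), who found the optimal rates when the entries of $T$ decay away from the diagonal. See also Lee and Lee (2017), Yu and Bien (2017) for bandwidths that vary with the row, and Hu and Negahban (2017) for decay in $\Omega$ itself. For sparse $\Omega$, the lower bounds of Ren \emph{et al.} (2015) and Cai, Liu and Zhou (2016) use normal data, and the sparsity enters them through an unknown support. For normal data in fixed dimension, an entry of the inverse sample covariance matrix has asymptotic variance $\Omega_{ii}\Omega_{jj}+\Omega_{ij}^2$, which does not grow with $k$.

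Upper bounds under coordinatewise tails were given by Ravikumar \emph{et al.} (2011), Cai, Liu and Luo (2011), and Kuchibhotla and Chakrabortty (2022). The entrywise bound of Cai, Liu and Luo is $M^2(\log p/n)^{1/2}$, where $M$ is the largest absolute row sum of $\Omega$. With $k$ scattered bands, a row of $\Omega$ can have of order $k^2$ non-zero entries and $M$ can be of order $k$, so this bound has exponent $2$.

Section \ref{frame} defines the estimators and states the theorems. Section \ref{model} describes the model behind the main lower bound. The Appendix proves Theorems \ref{upper} and \ref{lower}, and the Supplement proves Theorems \ref{oracle} and \ref{unknown}.

\section{Minimax Framework}\label{frame}

\subsection{Motivation}

Suppose that the coordinates have light tails and $\Sigma$ has bounded eigenvalues. A sum of $m$ coordinates, divided by $m^{1/2}$, has bounded variance, but it can be as large as $m^{1/2}$ on an event of probability about $1/m$. By slightly changing the probabilities of such events, we can move the covariance of two such sums by $(m/n)^{1/2}$ without being detected.

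The question is how large $m$ can be if the change in $\Sigma$ must keep $T$ within $k$ given bands. The natural guess is $m\asymp k$. We shall see that $m$ can be nearly $k^2$, and nearly $k^{3/2}$ if the change must be visible in a single entry of $\Omega$.

\subsection{Regularity conditions}

Fix $K\ge1$ and $d>0$, and let $1\le k<p$. We observe $n$ independent copies of $y$.
\begin{itemize}
\item[(A)] $Ey=0$, and $P(|y_j|>x)\le K\exp\{-(x/K)^d\}$ for all $j$ and all $x\ge0$.
\item[(B)] The eigenvalues of $\Sigma=\var(y)$ lie in $[1/K,K]$.
\item[(S)] Each row and each column of $T$ has at most $k$ non-zero off-diagonal entries.
\end{itemize}
For a set $J$ of lags, $\cP(J)$ denotes the distributions that satisfy (A) and (B) and whose non-zero bands all have lags in $J$. They satisfy (S) if $|J|\le k$. Put
$$N=n/\log p,\qquad a_k=(1+\log k)^{1/d},\qquad \eta=a_k(\log p/n)^{1/2}.$$
The column vector $t_r$ is the $r$th row of $T$, $e_j$ is the $j$th unit vector, and $\|v\|$ is the Euclidean norm. Constants depend only on $K$ and $d$ in the upper bounds, and are absolute in the lower bounds. The estimators may use $k$, $K$ and $d$.

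\subsection{Initial estimator}

Clip every coordinate of every observation to $[-\tau,\tau]$, where $\tau=N^{1/20}$. Split the sample into two halves, and let $S$ and $S'$ be their uncentered second moment matrices.

Clipping is a standard device (Fan, Wang and Zhu, 2021), and some such step is needed when $d<2$. Take independent symmetric coordinates with $P(|y_j|>x)=\exp(-x^d)$, and let $n^{d/2}\ll\log p\ll n$. The largest squared observation is of order $(\log p)^{2/d}\gg n$, so the reciprocal of some unclipped sample variance tends to zero. Thus Theorems 2(i) and 3 of Lam (2008) cannot both hold as stated in this range.

We first apply the Dantzig selector of Cand\`es and Tao (2007) to each row. Let $\lambda=C_1K\eta$, with $C_1$ from Lemma \ref{conc}, and let $\check t_r$ minimize $\|t\|_1$ over vectors with $r$th entry one and later entries zero, subject to
$$\max_{j<r}|(St)_j|\le\lambda.$$
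Call the resulting matrix $\check T$. To control its columns as well as its rows, solve the linear program
\begin{equation}\label{lp}
\min_w\ \max_r\sum_{j<r}(1-w_{rj})\check T_{rj}^2
\quad\text{subject to}\quad 0\le w_{rj}\le1,\ \ \sum_jw_{rj}\le k,\ \ \sum_rw_{rj}\le k.
\end{equation}
Obtain $\hat T$ from $\check T$ by deleting the off-diagonal entries with $w_{rj}<1/2$. Let $\hat D$ be diagonal with entries $\hat\sigma_r^2=\hat t_r^\top S\hat t_r$, and set $\hat\Omega=\hat T^\top\hat D^{-1}\hat T$.

\subsection{One-step correction}

The leading error of $\hat\Omega$ is $G+G^\top$, where
$$G_{ij}=\sum_r\beta_{ri}(\hat T-T)_{rj},\qquad \beta_{ri}=\hat T_{ri}/\hat\sigma_r^2.$$
We estimate it with approximate inverses, as in Zhang and Zhang (2014) and Javanmard and Montanari (2014). Row $r$ needs an approximate inverse of the covariance matrix of its own predecessors, and the errors of $k$ unrelated inverses could add up. We therefore compute all of them along a single greedy path, in the manner of matching pursuit (Mallat and Zhang, 1993), and bound the total length of this path.

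Let $\mu=k^{-3/4}$. For each $j$, start from $x=0$ and run through $r=1,\dots,p$ without resetting $x$. As long as some $l<r$ has $|(S'x-e_j)_l|>\mu$, make the move
\begin{equation}\label{move}
x\leftarrow x-\gamma e_l,\qquad \gamma=(S'x-e_j)_l/S'_{ll}.
\end{equation}
When no such $l$ remains, record $x^{(r,j)}=x$ and pass to $r+1$. Finally put
$$\hat G_{ij}=\sum_r\beta_{ri}\,\hat t_r^\top S'x^{(r,j)},\qquad \tilde\Omega=\hat\Omega-\hat G-\hat G^\top.$$
On the event used in the proof, each path has at most $Ck^{3/2}$ moves. If this number is exceeded, or if any step is undefined, we return the identity matrix. Both estimators are thus computable in polynomial time.

\begin{theorem}\label{upper}
There are constants $c_0,C>0$ such that, under (A), (B) and (S), with $n\ge2$ and $k\eta\le c_0$, each of the following holds with probability at least $1-1/p$.
\begin{itemize}
\item[(i)] $\|\hat\Omega-\Omega\|\le Ck\,a_k(\log p/n)^{1/2}$.
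\item[(ii)] If $n\ge k^{5/2}a_k^2\log p$, then $\|\tilde\Omega-\Omega\|_\infty\le Ck^{3/4}a_k(\log p/n)^{1/2}$.
\item[(iii)] If the distribution is in $\cP(\{1,\dots,k\})$, then the estimator $\bar\Omega$ defined after (\ref{local}) satisfies $\|\bar\Omega-\Omega\|\le Ck^{1/2}a_k(\log p/n)^{1/2}$.
\end{itemize}
\end{theorem}

No lower bound on the signal is needed. The conditions on $n$ hold eventually whenever either rate in (\ref{lam}) tends to zero. Part (iii) is included for comparison. It combines local inversion, as in Liu and Ren (2020), with matrix concentration, as in Chen, Gittens and Tropp (2012).

\subsection{Lower bounds for known bands}

In the remaining theorems we assume that $0<d\le2$ and $K\ge K_0$. Here $K_0$, $k_0$ and $c$ are positive absolute constants, and infima are over all estimators.

\begin{theorem}\label{lower}
For every $k\ge k_0$ there are sets $J_1,J_2$ of at most $k$ lags such that, for all $p\ge k^4$ and all $n$,
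\begin{align*}
\inf_{\Omega^*}\sup_{P\in\cP(J_1)}P\bigg(\|\Omega^*-\Omega\|\ge c\min\Big\{1,\ \frac{k}{\log k}\Big(\frac{\log p}{n}\Big)^{1/2}\Big\}\bigg)&\ge\frac12,\\
\inf_{\Omega^*}\sup_{P\in\cP(J_2)}P\bigg(\|\Omega^*-\Omega\|_\infty\ge c\min\Big\{1,\ \Big(\frac{k}{\log k}\Big)^{3/4}\Big(\frac{\log p}{n}\Big)^{1/2}\Big\}\bigg)&\ge\frac12.
\end{align*}
If $\log p/n$ is below a constant depending on $k$, both bounds persist under the further requirement that all non-zero entries of $T$, and the root mean squares of all non-zero bands, exceed a suitable positive constant depending only on $k$.
\end{theorem}

The exponents in Theorem \ref{upper}(i) and (ii) are therefore optimal, and signal conditions such as Lam's (C) and (D) do not lower them. Theorem \ref{upper} uses only (S). Hence, in the worst case, neither the arrangement of the coefficients in bands nor knowledge of the bands saves a power of $k$.

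The positions of the bands do matter. Lam's proof treats the non-zero bands as the first $k$. Theorems \ref{upper}(iii) and \ref{lower} show that no such reduction is possible under (A) and (B) alone.

\subsection{The oracle estimator}

Let $\hat\Omega^{\rm or}$ be obtained from (\ref{mcd}) by least squares regression of each $y_r$ on the $y_{r-j}$, where $j<r$ runs over the true non-zero bands, with the mean squared residuals as variances. Lam's one-step estimator equals $\hat\Omega^{\rm or}$ whenever it selects the right bands and leaves them unpenalized.

\begin{theorem}\label{oracle}
Fix $k\ge k_0$, and let $p\to\infty$ with $\log p=o(n)$. There are distributions satisfying (A) and (B), with at most $k$ non-zero bands and with the signal bounded below as in Theorem \ref{lower}, for which
$$P\big(\|\hat\Omega^{\rm or}-\Omega\|_\infty\ge ck(\log p/n)^{1/2}\big)\to1.$$
\end{theorem}

Since $c$ does not depend on $k$, the oracle loses a factor of order at least $k^{1/4}/a_k$ to $\tilde\Omega$ on these distributions.

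\subsection{Normal innovations and unknown bands}

In Theorems \ref{lower} and \ref{oracle} the tails of the innovations are not bounded uniformly in $k$. When the bands are unknown and may be weak, dependence alone forces exponent $1$ in operator norm, with no logarithmic loss.

\begin{theorem}\label{unknown}
Let $\mathcal Q(k)$ consist of the distributions in $\bigcup_{|J|\le k}\cP(J)$ under which each innovation is marginally $\cN(0,1)$. For all sufficiently large $p$, all $2\le k\le p^{1/10}$ and all $n$,
$$\inf_{\Omega^*}\sup_{P\in\mathcal Q(k)}P\big(\|\Omega^*-\Omega\|\ge c\min\{1,\ k(\log p/n)^{1/2}\}\big)\ge1/3.$$
\end{theorem}

We have not determined the exact powers of $\log k$ in the minimax rates, or the entrywise rate for sample sizes below the range of Theorem \ref{upper}(ii).

\section{A Least Favorable Model}\label{model}

We construct a family of Cholesky factors $T(\theta)$ with few bands, along which $\Omega$ changes quickly while the change in $\Sigma$ is spread thinly over many coordinates.

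\subsection{A sparse matrix with one large eigenvalue}

Let $q$ be an odd prime. Put $h=q^{-1/2}(1,\dots,1)^\top\in\RR^q$ and $u=h\otimes h\in\RR^{q^2}$. On functions of $x=(x_1,x_2)\in\ZZ_q^2$, define
$$(\Pi v)(x)=\frac1{2q^{1/2}}\sum_{z\in\ZZ_q}\big\{v(x_1+z,x_2+z^2)+v(x_1+z,x_2-z^2)\big\}.$$
The parabola is the one used for Sidon sets by Erd\H{o}s and Tur\'an (1941).

\begin{lemma}\label{parab}
We have $\Pi=q^{1/2}uu^\top+W_3W_2W_1$ and $\|\Pi\|=q^{1/2}$, where the $W_t$ are real, $\|W_t\|\le1$ and $W_1u=0$. The matrices $W_1$ and $W_3$ connect only points with the same $x_1$, and $W_2$ connects only points with the same $x_2$.
\end{lemma}

\noindent{\bf Proof.} The character of frequency $\xi\in\ZZ_q^2$ is an eigenvector of $\Pi$, with eigenvalue
$$\frac1{2q^{1/2}}\sum_{z}\sum_{\pm}\exp\{2\pi\mathrm i(\xi_1z\pm\xi_2z^2)/q\}.$$
This is even in $\xi_1$ and in $\xi_2$ separately, and hence real. It equals $q^{1/2}$ at $\xi=0$ and vanishes if $\xi_2=0\ne\xi_1$. If $\xi_2\ne0$, its modulus is at most one, because a quadratic Gauss sum has modulus $q^{1/2}$.

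Let $H$ be the symmetric orthogonal Hartley matrix, $H_{ij}=q^{-1/2}(\cos+\sin)(2\pi ij/q)$ for $i,j\in\ZZ_q$. Each column of $H\otimes H$ is a combination of characters with frequencies $(\pm\xi_1,\pm\xi_2)$, which share an eigenvalue. So
$$\Pi=q^{1/2}uu^\top+(H\otimes H)\Lambda(H\otimes H),$$
where $\Lambda$ is diagonal, $\|\Lambda\|\le1$, and $\Lambda$ vanishes where $\xi_2=0$. Let $H_0$ be $H$ with its zeroth row $h^\top$ replaced by zeros. Take $W_1=I\otimes H_0$, $W_2=(H\otimes I)\Lambda(H\otimes I)$ and $W_3=I\otimes H$. $\square$

\subsection{The regressions}

There are two versions of the model:
$$(b,\iota)=(1,0)\ \text{ for the operator norm},\qquad (b,\iota)=(q,1)\ \text{ for the entrywise norm}.$$
Put $s=qb$ and $L=\lceil\log_2s\rceil$. Let $f\in\RR^s$ have all entries $s^{-1/2}$. Let $f_0\in\RR^s$ have its first $b$ entries equal to $b^{-1/2}$ and the rest zero. Then $F=I_{q^2}\otimes f$ and $F_0=I_{q^2}\otimes f_0$ are isometries from $\RR^{q^2}$ into $\RR^{q^2s}$.

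The variables are ordered as $(X,Z)$, where
$$X=(y_\star,X_0,R,X_1,X_2,X_3,X_4),\qquad Z=(y_\circ,A_0,B_0,A_1,\dots,B_{L-1},A_L).$$
Here $y_\star$ and $y_\circ$ are scalars, $R\in\RR^q$, $A_l\in\RR^{q^2}$, and $X_t,B_l\in\RR^{q^2s}$. All innovations have unit variance and are uncorrelated. The variables $y_\star$, $X_0$ and $y_\circ$ equal their innovations, and
\begin{align}
R&=\iota\{(I_q\otimes h^\top)F_0^\top X_0+hy_\star\}+\epsilon_R,\notag\\
X_1&=FF_0^\top X_0+\epsilon_{X_1},\label{first}\\
X_{t+1}&=(W_t\otimes I_s)X_t+\epsilon_{X_{t+1}},\qquad t=1,2,3.\notag
\end{align}
The vector $Z$ depends on $X$ only through
\begin{equation}\label{zeta}
\zeta=\Pi F_0^\top X_0-F^\top X_4-\tfrac{\iota}{2}q^{1/2}u\,(h^\top R-y_\star).
\end{equation}
With $B_{-1}=0$, its equations are
\begin{equation}\label{second}
\begin{aligned}
A_l&=\theta2^{l-L}\zeta-F^\top B_{l-1}+\iota1_{\{l=L\}}u\,y_\circ+\epsilon_{A_l},&&0\le l\le L,\\
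B_l&=2F(A_l+F^\top B_{l-1})+\epsilon_{B_l},&&0\le l<L.
\end{aligned}
\end{equation}
These equations define $T(\theta)$, $\Omega(\theta)=T(\theta)^\top T(\theta)$ and $\Sigma(\theta)=\Omega(\theta)^{-1}$. A distribution with this covariance is chosen later.

The model rests on two cancellations. In (\ref{zeta}), the term $F^\top X_4$ removes the bounded part of $\Pi F_0^\top X_0$, so that $\zeta$ has small covariance with every single coordinate of $X$. In (\ref{second}), the input $\theta2^{l-L}\zeta$ doubles at each stage, but cancels from $A_l$ for every $l\ge1$ and survives only in the long vectors $B_l$. The second effect is familiar in control theory as an unstable zero of a stable system.

\bigskip
\centerline{\large\bf Appendix: Proof of Theorems \ref{upper} and \ref{lower}}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\medskip

By (B) and $T\Sigma T^\top=D$, we have $1/K\le\sigma_r^2\le K$ and $\|T\|\le K$. Also $(\Sigma t_r)_j=0$ for $j<r$. We take $c_0\le1$, so that $k\eta\le c_0$ implies $N\ge k^2$.

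\begin{lemma}\label{conc}
Assume (A), (B), $n\ge2$ and $k\eta\le1$. There is $C_1=C_1(K,d)$ such that every fixed vector $v$ with at most $9\min(k^2,N^{4/5})$ non-zero entries satisfies
$$P\big(\|(S-\Sigma)v\|_\infty>C_1\eta\|v\|\big)\le p^{-8}.$$
The same is true of $S'$.
\end{lemma}

\noindent{\bf Proof.} Let $\|v\|=1$, so that $\|v\|_1\le3\min(k,N^{2/5})$. Write $\bar y$ for the clipped vector. Since $E(y_j-\bar y_j)^2\le\tau^{-40}E|y_j|^{42}\le CN^{-2}$, we have $\|v^\top(y-\bar y)\|_{L_2}\le CN^{-3/5}$. It follows that $E(v^\top\bar y)^2\le C$ and $\|(ES-\Sigma)v\|_\infty\le CN^{-3/5}$.

Split according to whether $|y_j|$ exceeds $x=8^{1/d}Ka_k$. H\"older's inequality gives
\begin{equation}\label{variance}
E\bar y_j^2(v^\top\bar y)^2\le Cx^2+\|v^\top\bar y\|_{L_4}^2\|y_j\|_{L_8}^2P(|y_j|>x)^{1/4}\le Cx^2+Ck^2k^{-2}\le Ca_k^2.
\end{equation}
Moreover $|\bar y_jv^\top\bar y|\le\tau^2\|v\|_1\le3N^{1/2}$. By Bernstein's inequality, the $j$th entry of $(S-ES)v$ is at most $C(a_kN^{-1/2}+N^{1/2}N^{-1})\le C\eta$ in modulus, except with probability $p^{-9}$. Sum over $j$. $\square$

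\bigskip
\noindent{\bf Proof of Theorem \ref{upper}.} For part (i), we work on the event that the bound of Lemma \ref{conc} holds for $S$ and all the vectors $e_j$ and $t_r$. The constant $c_0$ is taken as small as needed.

\step{1}{The rows of $\check T$.} This is the usual argument for the Dantzig selector (Bickel, Ritov and Tsybakov, 2009). The vector $t_r$ is feasible, so $\delta=\check t_r-t_r$ satisfies $\|\delta\|_1\le2k^{1/2}\|\delta\|$ and $\delta^\top S\delta\le2\lambda\|\delta\|_1$. On the other hand,
$$\delta^\top S\delta\ge\|\delta\|^2/K-C_1\eta\|\delta\|_1^2\ge\|\delta\|^2/(2K).$$
Hence $\|\delta\|\le\varrho:=8K\lambda k^{1/2}$.

\step{2}{Proof of (i).} The indicator of the off-diagonal support of $T$ is feasible in (\ref{lp}), with value at most $\varrho^2$. The entries deleted from any row therefore have sum of squares at most $2\varrho^2$. At most $2k$ off-diagonal entries are kept in each row and column.

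Let $\Delta=\hat T-T$, with rows $\delta_r$. It is strictly lower triangular and has at most $3k$ non-zero entries in each row and column. Thus
\begin{equation}\label{rows}
\|\delta_r\|\le3\varrho\le Ck^{1/2}\eta,\qquad \|\delta_r\|_1\le Ck\eta,\qquad \|\Delta\|\le Ck\eta.
\end{equation}
The last bound follows from $\|\Delta x\|^2\le\sum_r\|\delta_r\|^2\sum_{j:\Delta_{rj}\ne0}x_j^2\le27k\varrho^2\|x\|^2$. Next,
\begin{equation}\label{sig}
|\hat\sigma_r^2-\sigma_r^2|\le|t_r^\top(S-\Sigma)t_r|+2|\delta_r^\top(S-\Sigma)t_r|+\delta_r^\top S\delta_r\le C(k^{1/2}\eta+k\eta^2)\le Ck^{1/2}\eta.
\end{equation}
In particular $\|\hat D^{-1}\|\le2K$ and $\|\hat T\|\le C$. Since $G=\hat T^\top\hat D^{-1}\Delta$, we have the identity
\begin{equation}\label{expand}
\hat\Omega-\Omega=G+G^\top-\Delta^\top\hat D^{-1}\Delta+T^\top(\hat D^{-1}-D^{-1})T.
\end{equation}
Each term has norm at most $Ck\eta$, which proves (i).

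\step{3}{An event for the second half of the sample.} Assume now that $N\ge k^{5/2}a_k^2$, and condition on the first half. For each $i$, the vector $(\beta_{ri})_r$ has at most $2k+1$ non-zero entries and norm at most $C$. The vectors
$$v_{mi}=\sum_{r\ge m}\beta_{ri}t_r,\qquad \omega_j=\Omega e_j$$
therefore have norm at most $C$, and at most $6k^2\le6N^{4/5}$ non-zero entries. Apply Lemma \ref{conc} to $S'$ and all the vectors $e_j$, $\omega_j$ and $v_{mi}$. Together with the first event, the failure probability is at most $5p^2p^{-8}\le1/p$. On the resulting event, $1/(2K)\le S'_{ll}\le2K$ and $\omega_j^\top S'\omega_j\le K+Ck\eta\le C$.

\step{4}{The length of the path.} Fix $j$ and let $\Phi(x)=x^\top S'x/2-x_j$. Since $S'$ is positive semidefinite,
$$x_j=\omega_j^\top\Sigma x\le\omega_j^\top S'x+C\eta\|x\|_1\le\tfrac12x^\top S'x+\tfrac12\omega_j^\top S'\omega_j+C\eta\|x\|_1.$$
So $\Phi(x)\ge-C-C\eta\|x\|_1$ for every $x$. The move (\ref{move}) lowers $\Phi$ by $S'_{ll}\gamma^2/2\ge\mu|\gamma|/2$. If $\ell$ is the sum of the $|\gamma|$ over any initial sequence of moves, then $\mu\ell/2\le C+C\eta\ell$. As $\eta\le c_0/k\le c_0\mu$, this gives $\ell\le C/\mu$. Every move has $|\gamma|\ge\mu/(2K)$, so there are at most $C/\mu^2$ moves. With $x^{(0,j)}=0$, we obtain
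\begin{equation}\label{path}
\sum_{r=1}^p\|x^{(r,j)}-x^{(r-1,j)}\|_1\le C/\mu.
\end{equation}

\step{5}{Proof of (ii).} The vector $x^{(r,j)}$ is supported on $\{l<r\}$, so $t_r^\top\Sigma x^{(r,j)}=0$. Write $\hat t_r=t_r+\delta_r$ and sum by parts to get
$$\hat G_{ij}-G_{ij}=\sum_mv_{mi}^\top(S'-\Sigma)(x^{(m,j)}-x^{(m-1,j)})+\sum_r\beta_{ri}\,\delta_r^\top(S'x^{(r,j)}-e_j).$$
By Step 3 and (\ref{path}), the first sum is at most $C\eta/\mu$ in modulus. By the stopping rule and (\ref{rows}), the second is at most $\mu\sum_r|\beta_{ri}|\|\delta_r\|_1\le Ck^{3/2}\eta\mu$. Both bounds equal $Ck^{3/4}\eta$. Now (\ref{rows})--(\ref{expand}) give
$$\|\tilde\Omega-\Omega\|_\infty\le C(k^{3/4}\eta+k^2\eta^2+k^{1/2}\eta).$$
Part (ii) follows because $k^{5/4}\eta\le1$.

\step{6}{Proof of (iii).} Divide $\{1,\dots,p\}$ into consecutive intervals $I_1,I_2,\dots$ of length $k$, the last possibly shorter. Put $I_0=\emptyset$ and $I_a^+=I_{a-1}\cup I_a$. For $r\in I_a$, the vector $t_r$ is supported in $I_a^+$, so it is also a row of the Cholesky factor for the submatrix $\Sigma_{I_a^+}$. The earlier rows of that factor are those for $\Sigma_{I_{a-1}}$. With brackets denoting padding by zeros,
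\begin{equation}\label{local}
\Omega=\sum_r\sigma_r^{-2}t_rt_r^\top=\sum_{a\ge1}\big\{[(\Sigma_{I_a^+})^{-1}]-[(\Sigma_{I_{a-1}})^{-1}]\big\}.
\end{equation}
Define $\bar\Omega$ by putting $S$ in place of $\Sigma$ on the right.

The matrix Bernstein inequality (Tropp, 2012) concerns independent centered symmetric $m\times m$ matrices $Y_i$ with $\|Y_i\|\le B$. It states that $P(\|\sum Y_i\|\ge x)\le2m\exp\{-x^2/(2\sigma^2+2Bx/3)\}$, where $\sigma^2=\|\sum EY_i^2\|$. Apply it to the centered outer products of $\bar y$ restricted to $I_a^+$. We can take $B=4k\tau^2$, and summing (\ref{variance}) over $j\in I_a^+$ gives $\sigma^2\le Cnka_k^2$. The bias has norm at most $Ck/N$. With probability at least $1-1/p$, therefore,
$$\max_a\|(S-\Sigma)_{I_a^+}\|\le C(k^{1/2}\eta+kN^{-9/10})\le Ck^{1/2}\eta.$$
By (B), the same order of error holds for all the inverses in (\ref{local}). Summands with $a$ of the same parity have disjoint supports, and (iii) follows. $\square$

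\bigskip
The next lemma turns a thinly spread change of covariance into a small change of distribution.

\begin{lemma}\label{mix}
Let $\Gamma_+$ and $\Gamma_-$ be symmetric with eigenvalues in $[1/\kappa,\kappa]$, and let
$$\Sigma_\pm=\Gamma_\pm\pm\sum_{a=1}^2\alpha_a(U_aV_a^\top+V_aU_a^\top),\qquad |\alpha_a|\le1/(16\kappa).$$
Suppose that $\|U_a\|,\|V_a\|\le1$, and that all rows of $U_a$ and $V_a$ have norm at most $m_a^{-1/2}$, where $m_a\ge1$. Then there are centered distributions $P_\pm$ with covariances $\Sigma_\pm$ such that $P_\pm(|y_j|>x)\le2\exp\{-x^2/(8\kappa)\}$ for all $j$ and $x\ge0$, and
$$\KL(P_-\|P_+)\le C_\kappa\big(\alpha_1^2/m_1+\alpha_2^2/m_2+\|\Gamma_+-\Gamma_-\|_F^2\big).$$
\end{lemma}

\noindent{\bf Proof.} Put $\rho=1/(8\kappa)$. Each of $P_\pm$ is a mixture of five centered normal laws. For $a\in\{1,2\}$ and $\sigma\in\{-1,1\}$, use the covariance $m_a(U_a+\sigma V_a)(U_a+\sigma V_a)^\top$ with weight $(\rho\pm\sigma\alpha_a)/(2m_a)$. These covariances have diagonal entries at most $4$. Their weighted sum is
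$$\Xi+\Sigma_\pm-\Gamma_\pm,\qquad\text{where}\quad \Xi=\rho\sum_a(U_aU_a^\top+V_aV_a^\top),\quad \|\Xi\|\le1/(2\kappa).$$
Give the remaining weight $w_0=1-\rho/m_1-\rho/m_2\ge3/4$ to the covariance $(\Gamma_\pm-\Xi)/w_0$, whose eigenvalues lie in $[1/(2\kappa),2\kappa]$. The mixtures have covariances $\Sigma_\pm$. All component variances are at most $4\kappa$, which gives the tail bound.

Revealing the component label can only increase the divergence. The divergence between the laws of the label is at most their $\chi^2$ divergence, which is at most $8\rho^{-1}\sum_a\alpha_a^2/m_a$. Only the fifth component differs between $P_+$ and $P_-$, and it contributes at most $C_\kappa\|\Gamma_+-\Gamma_-\|_F^2$. $\square$

\medskip
Since $z^2\ge z^d-1$ for $z\ge0$ and $0<d\le2$, the tail bound in Lemma \ref{mix} implies (A) once $K$ is large enough in terms of $\kappa$.

\bigskip
\noindent{\bf Proof of Theorem \ref{lower}.} We treat the two versions of the model in Section \ref{model} together.

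\step{1}{Counting the bands.} Give each of the $2L+9$ components of $(X,Z)$ a layer of $q^2s$ consecutive positions. Index a layer lexicographically by $(x_1,x_2,i)\in\{0,\dots,q-1\}^2\times\{1,\dots,s\}$. The vectors $X_t$ and $B_l$ fill their layers. Place $A_l$ at the positions $(x_1,x_2,1)$, $R$ at $(x_1,0,1)$, and $y_\star,y_\circ$ at $(0,0,1)$. Fill the unused positions with unit variance variables uncorrelated with all others.

For a given pair of layers, the lag of an entry of $T$ is determined by the integer difference of the two index triples. Every non-zero off-diagonal block of $T(\theta)$ is of one of the following kinds.
\begin{itemize}
\item It changes only one of the three indices, which allows at most $2s$ differences.
\item It is a multiple of $\Pi F_0^\top$. There are at most $2q$ shifts modulo $q$, each with at most four integer representatives, and $b$ values of $i$. This allows $8s$ differences.
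\item It is the block from $X_0$ to $R$, which has $qb=s$ differences.
\item It leads from $R$, $y_\star$ or $y_\circ$ to some $A_l$. This occurs only when $s=q^2$, and allows $4q^2=4s$ differences.
\end{itemize}
There are $O(L)$ such blocks. So all the $T(\theta)$ are supported on one set of at most $Cs\log s$ lags. By Bertrand's postulate, for $k\ge k_0$ we can choose $q$ so that $s\asymp k/\log k$, this set has at most $k$ elements, and the dimension $p_0=(2L+9)q^2s$ is at most $k^3$. The set is $J_1$ in the first version and $J_2$ in the second.

\step{2}{Solving the equations.} From (\ref{first}) and $F^\top(W_t\otimes I_s)=W_tF^\top$,
$$F^\top X_4=W_3W_2W_1F_0^\top X_0+\nu,\qquad \nu=\sum_{t=1}^4W_3\cdots W_tF^\top\epsilon_{X_t},$$
where the product is empty for $t=4$. Lemma \ref{parab} and the equation for $R$ now give
$$\zeta=q^{1/2}u\chi-\nu,\qquad \chi=(1-\tfrac\iota2)u^\top F_0^\top X_0-\tfrac\iota2h^\top\epsilon_R.$$

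Let $v=\cov(X,\chi)$. Its $y_\star$ entry is zero, and its $R$ block is $\{\iota(1-\iota/2)-\iota/2\}h=0$. Its $X_0$ and $X_1$ blocks are $(1-\iota/2)F_0u$ and $(1-\iota/2)Fu$. The later blocks vanish because $W_1u=0$. The non-zero entries of $F_0u$ equal $1/(qb^{1/2})=(qs)^{-1/2}$, so
\begin{equation}\label{v}
\|v\|\le2,\qquad \|v\|_\infty\le(qs)^{-1/2}.
\end{equation}
Let $V=\cov(X,\nu)$. It vanishes on $y_\star$, $X_0$ and $R$. Since $(W_t\otimes I_s)F=FW_t$, its $X_t$ block has the form $FM_t$, where $M_t$ is a sum of $t$ contractions. Hence
\begin{equation}\label{V}
\|V\|\le6,\qquad\text{and every row of $V$ has norm at most }4s^{-1/2}.
\end{equation}

Equations (\ref{second}) have the solution $A_0=\theta2^{-L}\zeta+\epsilon_{A_0}$ and
\begin{equation}\label{solve}
\begin{aligned}
B_l&=\theta2^{l+1-L}F\zeta+2F\epsilon_{A_l}+\epsilon_{B_l},&&0\le l<L,\\
A_l&=\epsilon_{A_l}-2\epsilon_{A_{l-1}}-F^\top\epsilon_{B_{l-1}}+\iota1_{\{l=L\}}u\,y_\circ,&&1\le l\le L.
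\end{aligned}
\end{equation}
Thus $Z=\theta U\zeta+Z^0$, where $Z^0$ is free of $\theta$ and uncorrelated with $X$. The non-zero blocks of $U$ are $2^{-L}I$ and the $2^{l+1-L}F$. So $\|U\|\le2$, and each row of $U$ has at most one non-zero entry, of modulus at most $s^{-1/2}$. In particular $\|Uu\|_\infty\le(qs)^{-1/2}$. We conclude that
\begin{equation}\label{cross}
\cov(Z,X)=\theta q^{1/2}(Uu)v^\top-\theta UV^\top.
\end{equation}
Consequently $\Sigma(\theta)=\Sigma(0)+\theta\mathcal A+\theta^2\mathcal B$. Here $\theta\mathcal A$ consists of the block (\ref{cross}) and its transpose, and $\mathcal B$ has the single block $U\var(\zeta)U^\top$.

\step{3}{The eigenvalues.} Let $T_X$ and $T_Z$ be the two diagonal blocks of $T(\theta)$. The matrix $I-T_X$ is strictly block triangular, with seven block rows and blocks of norm at most one. So $T_X$ and $T_X^{-1}$ have bounded norm. By (\ref{second}) and (\ref{solve}), both $T_Z$ and $T_Z^{-1}$ have at most four non-zero blocks in each block row and column, each of norm at most two. Their norms are therefore bounded independently of $L$. The remaining block of $T(\theta)$ has norm at most $C|\theta|q^{1/2}$, by (\ref{zeta}) and $\sum_l4^{l-L}\le2$.

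Hence the eigenvalues of $\Sigma(\theta)$ lie between two positive absolute constants whenever $|\theta|q^{1/2}\le1$.

\step{4}{Two close distributions.} For a small absolute constant $c_1$, put
$$\theta=c_1\min\{q^{-1/2},\ (s\log p/n)^{1/2}\}.$$
Apply Lemma \ref{mix} to $\Sigma_\pm=\Sigma(\pm\theta)$, with $\Gamma_+=\Gamma_-=\{\Sigma(\theta)+\Sigma(-\theta)\}/2$. After padding by zeros, take
$$(U_1,V_1,\alpha_1,m_1)=(Uu/2,\ v/2,\ 4\theta q^{1/2},\ qs),\qquad (U_2,V_2,\alpha_2,m_2)=(U/2,\ V/6,\ -12\theta,\ s).$$
The hypotheses hold by (\ref{v}), (\ref{V}), (\ref{cross}) and Step 3. We obtain distributions $P_\pm$ that satisfy (A) and (B) for $K\ge K_0$, with
\begin{equation}\label{kl}
\KL(P_-\|P_+)\le C\theta^2/s\le Cc_1^2\log p/n.
\end{equation}

\step{5}{Their precision matrices are far apart.} No variable is regressed on $A_L$. The $(A_L,X_0)$ block of $\Omega(\theta)$ therefore equals that of $T(\theta)$, namely $-\theta\Pi F_0^\top$, which has norm $\theta q^{1/2}$.

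When $\iota=1$, the only rows of $T(\theta)$ that involve both $y_\circ$ and $y_\star$ are those of $A_L$. In these rows the two columns are $-u$ and $-\theta q^{1/2}u/2$. Thus $\Omega(\theta)_{\circ\star}=\theta q^{1/2}/2$.

In each version, the distance between $\Omega(\theta)$ and $\Omega(-\theta)$ in the relevant norm is at least
$$\theta q^{1/2}=c_1\min\{1,\ (qs)^{1/2}(\log p/n)^{1/2}\}.$$
We have $(qs)^{1/2}=s$ in the first version and $(qs)^{1/2}=s^{3/4}$ in the second.

\step{6}{Fano's inequality.} Divide the $p$ coordinates into $M=\lfloor p/p_0\rfloor\ge\lfloor p^{1/4}\rfloor$ consecutive independent groups of size $p_0$, followed by independent standard normal variables. Under $P_0$, every group has law $P_+$. Under $P_a$, $1\le a\le M$, group $a$ has law $P_-$ instead. These distributions lie in $\cP(J_1)$ or $\cP(J_2)$, according to the version, and their precision matrices are at mutual distance at least $\theta q^{1/2}$.

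By Fano's inequality and (\ref{kl}), any rule for identifying $a\in\{1,\dots,M\}$ has average error probability at least
$$1-\frac{n\KL(P_-\|P_+)+\log2}{\log M}\ge\frac12,$$
if $c_1$ is small and $k_0$ is large. An estimator with error below $\theta q^{1/2}/2$ would identify $a$. Since $s\asymp k/\log k$, both bounds follow.

\step{7}{Signals bounded below.} Choose $\theta_0>0$, depending only on $k$, with $2\theta_0q^{1/2}\le1$ and $\theta_0\|\mathcal B\|_F\le s^{-1/2}$. If $\log p/n$ is small enough, then $\theta\le\theta_0/2$. Repeat Steps 4--6 with
$$\Sigma_\pm=\Sigma(\theta_0\pm\theta),\qquad \Gamma_\pm=\Sigma_\pm\mp\theta\mathcal A.$$
Since $\|\theta\mathcal A\|\le Cc_1$, the eigenvalues of $\Gamma_\pm$ still lie between positive absolute constants. Also $\Gamma_+-\Gamma_-=4\theta_0\theta\mathcal B$, so (\ref{kl}) remains true. The distances in Step 5 are unchanged.

Each entry of $T(\cdot)$ is either constant or a fixed multiple of the parameter. All non-zero entries are thus bounded below in modulus in terms of $k$. Every non-zero band has such an entry in each of the $M\ge p/(2p_0)$ groups, so its root mean square is also bounded below in terms of $k$. $\square$

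\bigskip
\centerline{\large\bf References}
\begin{description}
\item Bickel, P.J. and Levina, E. (2008). Regularized estimation of large covariance matrices. {\em Ann. Statist.}, {\bf 36}, 199--227.
\item Bickel, P.J., Ritov, Y. and Tsybakov, A.B. (2009). Simultaneous analysis of Lasso and Dantzig selector. {\em Ann. Statist.}, {\bf 37}, 1705--1732.
\item Cai, T.T., Liu, W. and Luo, X. (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. {\em J. Amer. Statist. Assoc.}, {\bf 106}, 594--607.
\item Cai, T.T., Liu, W. and Zhou, H.H. (2016). Estimating sparse precision matrix: optimal rates of convergence and adaptive estimation. {\em Ann. Statist.}, {\bf 44}, 455--488.
\item Cand\`es, E. and Tao, T. (2007). The Dantzig selector: statistical estimation when $p$ is much larger than $n$. {\em Ann. Statist.}, {\bf 35}, 2313--2351.
\item Chen, R.Y., Gittens, A. and Tropp, J.A. (2012). The masked sample covariance estimator: an analysis using matrix concentration inequalities. {\em Inf. Inference}, {\bf 1}, 2--20.
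\item Dembo, A. and Zeitouni, O. (1998). {\em Large Deviations Techniques and Applications}, 2nd ed. Springer, New York.
\item Erd\H{o}s, P. and Tur\'an, P. (1941). On a problem of Sidon in additive number theory, and on some related problems. {\em J. London Math. Soc.}, {\bf 16}, 212--215.
\item Fan, J., Wang, W. and Zhu, Z. (2021). A shrinkage principle for heavy-tailed data: high-dimensional robust low-rank matrix recovery. {\em Ann. Statist.}, {\bf 49}, 1239--1266.
\item Hu, A. and Negahban, S. (2017). Minimax estimation of bandable precision matrices. arXiv:1710.07006.
\item Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. {\em J. Mach. Learn. Res.}, {\bf 15}, 2869--2909.
\item Kuchibhotla, A.K. and Chakrabortty, A. (2022). Moving beyond sub-Gaussianity in high-dimensional statistics: applications in covariance estimation and linear regression. {\em Inf. Inference}, {\bf 11}. arXiv:1804.02605.
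\item Lam, C. (2008). Estimation of large precision matrices through block penalization. arXiv preprint, May 2008.
\item Lee, K. and Lee, J. (2017). Estimating large precision matrices via modified Cholesky decomposition. arXiv:1707.01143.
\item Liu, Y. and Ren, Z. (2020). Minimax estimation of large precision matrices with bandable Cholesky factor. {\em Ann. Statist.}, {\bf 48}. arXiv:1712.09483.
\item Mallat, S. and Zhang, Z. (1993). Matching pursuits with time-frequency dictionaries. {\em IEEE Trans. Signal Process.}, {\bf 41}, 3397--3415.
\item Pourahmadi, M. (1999). Joint mean-covariance models with applications to longitudinal data: unconstrained parameterisation. {\em Biometrika}, {\bf 86}, 677--690.
\item Ravikumar, P., Wainwright, M.J., Raskutti, G. and Yu, B. (2011). High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. {\em Electron. J. Stat.}, {\bf 5}, 935--980.
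\item Ren, Z., Sun, T., Zhang, C.-H. and Zhou, H.H. (2015). Asymptotic normality and optimalities in estimation of large Gaussian graphical models. {\em Ann. Statist.}, {\bf 43}, 991--1026.
\item Tropp, J.A. (2012). User-friendly tail bounds for sums of random matrices. {\em Found. Comput. Math.}, {\bf 12}, 389--434.
\item Yu, G. and Bien, J. (2017). Learning local dependence in ordered data. {\em J. Mach. Learn. Res.}, {\bf 18}. arXiv:1604.07451.
\item Zhang, C.-H. and Zhang, S.S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. {\em J. R. Stat. Soc. B}, {\bf 76}, 217--242.
\end{description}

\newpage
\centerline{\large\bf Supplement: Proof of Theorems \ref{oracle} and \ref{unknown}}
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}
\medskip

\noindent{\bf Proof of Theorem \ref{oracle}.} The notation is local to this proof.

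\step{1}{The covariance matrix.} Choose an odd prime $q\in[k/20,k/8]$, and let $h=q^{-1/2}(1,\dots,1)^\top\in\RR^q$. Let $Q_{x'x}$ be $q^{-1/2}$ times the Legendre symbol of $x'-x$ modulo $q$. Then $QQ^\top=I-hh^\top$. For $B\in\RR^{q^2}$, write $\bar B=(I\otimes h^\top)B\in\RR^q$.

Take scalars $y_\circ,y_\star$ and a vector $B\in\RR^{q^2}$ equal to their innovations, and set
$$B'=(Q\otimes I)B+\epsilon_{B'},\qquad R=hy_\star+\bar B'+\epsilon_R,\qquad A=hy_\circ+\bar B+\epsilon_A.$$
All innovations have unit variance. Put $y_\circ,y_\star,B,B',R,A$ in six layers of length $q^2$, starting at positions $10q^22^a$ for $a=0,\dots,5$. Index each layer lexicographically by $(x,i)\in\{0,\dots,q-1\}^2$. Place $R_x$ and $A_x$ at $(x,0)$, and the two scalars at $(0,0)$. All other positions hold auxiliary variables uncorrelated with these.

Let $J$ contain the lags used by the equations, the lags from each $A_x$ to $y_\star$, and the lags from $A_x$ to $R_{x'}$ for $x'\in\mathcal S_x:=\{x':Q_{x'x}>0\}$. Then $|J|\le8q\le k$. To make every band in $J$ non-zero, append for each $j\in J$ a separate pair of auxiliary variables at distance $j$, with regression coefficient $1/2$. Finally, pad both ends with $\max J$ further auxiliary variables. This defines the covariance $\Sigma_0$ of one group of coordinates. Its dimension depends only on $k$, and its eigenvalues lie between positive absolute constants.

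\step{2}{The distribution.} Let $\rho\le1/2$ be a small absolute constant. With probability $\rho/q$, set $B=g\otimes(1,\dots,1)^\top$ with $g\sim\cN(0,I_q)$, and set all other coordinates to zero. This component has a covariance $\Sigma_1$ of norm $q$. Otherwise draw from the centered normal law with covariance $(\Sigma_0-\rho\Sigma_1/q)/(1-\rho/q)$.

The full vector consists of as many independent groups as fit, followed by standard normal variables. Its coordinates are uniformly sub-Gaussian. Conditions (A) and (B) hold, and the signal is bounded below in terms of $k$.

\step{3}{The influence function.} The differences $2^a-2^{a'}$, $a>a'$, are distinct. A lag belonging to one pair of layers therefore never joins another pair. Apart from auxiliary variables, the oracle regresses $A_x$ exactly on $y_\circ$, $y_\star$, $(B_{x,i})_i$ and $R_{\mathcal S_x}$. It does not regress $y_\star$ or $R$ on $y_\circ$.

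Within a group, $\hat\Omega^{\rm or}_{\circ\star}=\sum_r\hat T_{r\circ}\hat T_{r\star}/\hat\sigma_r^2$ is a function of the group's sample second moment matrix, and is smooth near $\Sigma_0$. No row has $T_{r\circ}T_{r\star}\ne0$, and $\hat T_{r\circ}=0$ in the rows with $T_{r\star}\neq0$. So only the estimated coefficients of $y_\star$ in the rows $A_x$ contribute to first order. The linear term of the error is the sample mean of
$$\psi=q^{-1/2}\sum_x\epsilon_{A_x}w_x,$$
where $w_x$ is the $\star$ entry of $\var(z_x)^{-1}z_x$ and $z_x$ is the vector of regressors of $A_x$. We have $E\psi=0$.

Let $u$ be the restriction of $h$ to $\mathcal S_x$. It is also the restriction of the $x$th column of $Q$, and $\|u\|^2=(q-1)/(2q)$. Therefore
$$R_{\mathcal S_x}=u(y_\star+\bar B_x)+\nu_x,\qquad \var(\nu_x)=3I-2uu^\top,$$
with $\nu_x$ uncorrelated with the other regressors. It follows that
$$w_x=y_\star-u^\top(3I-2uu^\top)^{-1}\{R_{\mathcal S_x}-u(y_\star+\bar B_x)\}.$$
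On the rare component of Step 2, $\epsilon_{A_x}=-q^{1/2}g_x$ and $w_x=\beta q^{1/2}g_x$, where $\beta=\|u\|^2/(3-2\|u\|^2)\ge1/9$. There $\psi=-\beta q^{1/2}\|g\|^2$, and so
$$\sigma_\psi^2:=E\psi^2\ge(\rho/q)\beta^2q\,E\|g\|^4\ge\rho q^2/81.$$

\step{4}{The maximum over the groups.} Recall that $k$ is fixed. Products of two coordinates are sub-exponential and $\log p=o(n)$, so all sample second moments have error $O_P((\log p/n)^{1/2})$ uniformly. The remainder in the expansion of Step 3 is thus $O_P(\log p/n)$, uniformly over the groups.

The variable $\psi$ has a finite moment generating function near zero. By the moderate deviation principle (Dembo and Zeitouni, 1998, Theorem 3.7.1), its sample mean exceeds $x\sigma_\psi n^{-1/2}$ with probability $\exp\{-(1+o(1))x^2/2\}$, when $x\to\infty$ and $x=o(n^{1/2})$. For $x=(\log p)^{1/2}$ this is $p^{-1/2+o(1)}$. There are of order $p$ independent groups, so with probability tending to one this happens in at least one of them. Since $\sigma_\psi\ge ck$, the theorem follows. $\square$

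\bigskip
\noindent{\bf Proof of Theorem \ref{unknown}.} We use the classical representation of white noise as a sinusoid of random frequency.

\step{1}{The distributions.} Put $m=\lfloor p^{1/2}\rfloor$, $r=\lfloor k/2\rfloor$ and
$$\delta=\min\{1/(2r),\ (\log p/n)^{1/2}/10\}.$$
By Erd\H{o}s and Tur\'an (1941), $\ZZ_m$ contains a set $\mathcal S$ of size at least $cm^{1/2}$ in which each sum of two elements determines the unordered pair.

Let $\xi$ be a uniform $m$th root of unity, and let $a,b$ be standard complex normal variables, all independent. For an $r$-subset $I$ of $\mathcal S$, put $c_I=\delta\sum_{j\in I}\xi^j$, so that $|c_I|\le1/2$. Define a group $(X,Z)$ of $2m$ coordinates by
$$X_t=2^{1/2}\re(a\xi^t),\qquad Z_t=2^{1/2}\re\{(c_Ia+b)\xi^t\}=\delta\sum_{j\in I}X_{t+j}+2^{1/2}\re(b\xi^t),\qquad t\in\ZZ_m.$$
The variables $X_t$ and $2^{1/2}\re(b\xi^t)$ are uncorrelated and each is $\cN(0,1)$. They are the innovations. The Cholesky factor differs from the identity by a circulant block of norm $r\delta\le1/2$, which occupies at most $2r\le k$ bands. The same block appears in $\Omega$, so $\Omega$ is at distance at least $r\delta$ from the identity. Given $\xi$, each coordinate is normal with variance at most $5/4$. Thus (A) and (B) hold.

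Take $M=\lfloor p/(2m)\rfloor$ independent groups, followed by standard normal variables. Under the null hypothesis, all groups have $I=\emptyset$. Under the alternative, one uniformly chosen group has a uniformly chosen $r$-subset $I$, the same for all $n$ observations.

\step{2}{The $\chi^2$ divergence.} We may reveal $(\xi,a,c_Ia+b)$ for every group and observation. Let $\mathcal L_I$ be the likelihood ratio of one such triple against the null. Put $z=2\re(c_I\bar c_{I'})$, so that $|z|\le1/2$. Since $|a|^2$ is a standard exponential variable,
$$E_0\mathcal L_I\mathcal L_{I'}=E\exp(z|a|^2)=E(1-z)^{-1}\le1+Ez+2Ez^2.$$
Here $Ez=2\delta^2|I\cap I'|$. The choice of $\mathcal S$ gives $E|c_I|^4\le2r^2\delta^4$, so $Ez^2\le8r^2\delta^4\le2\delta^2$. Therefore
$$(E_0\mathcal L_I\mathcal L_{I'})^n\le\exp\{2n\delta^2(|I\cap I'|+2)\}\le p^{(|I\cap I'|+2)/50}.$$
A given $j$-set lies in a uniform $I'$ with probability at most $(r/|\mathcal S|)^j$. Expanding $\{1+(x-1)\}^{|I\cap I'|}$ then shows that $Ex^{|I\cap I'|}\le\exp(r^2x/|\mathcal S|)$ for $x\ge1$. For $x=p^{1/50}$ this is bounded, because $r^2\le p^{1/5}$ and $|\mathcal S|\ge cp^{1/4}$.

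Likelihood ratios of different groups are independent under the null and have mean one. The $\chi^2$ divergence of the alternative from the null is thus at most $Cp^{1/25}/M$, which tends to zero. For large $p$, every test has one of its two error probabilities at least $1/3$. An estimator with error below $r\delta/2$ would decide correctly between the hypotheses, and $r\delta\ge c\min\{1,k(\log p/n)^{1/2}\}$. $\square$

\end{document}
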